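# Randomized Confidence Bounds Attain the Exact Steady-State Regret of State-Informed Brownian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Brownian restless bandit of Slivkins and Upfal (2008), the means of $k$ arms perform independent reflected Gaussian walks on $[0,1]$ with step size $\sigma$. In the state-informed version, playing an arm reveals its current mean. The optimal regret per round has been known only up to logarithmic factors, and only when the arms are few. We determine it up to a factor $1+o(1)$ as $\sigma\to0$, uniformly over all $k\ge2$. Below an explicit critical number of arms, it is $2k\sigma^2(\log^2(1/\sigma)-\log^2k)$. Above that number, it saturates at $\sigma\sqrt{8\log(1/\sigma)\log\log(1/\sigma)}$. A simple index policy attains these values. Its confidence parameters are capped exponential random variables, obtained by the randomization that Takeno, Inatsu and Karasuyama (2023) developed for Bayesian optimization. The matching lower bounds hold for every policy.

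## 1 Introduction

A learner whose environment keeps drifting can never stop exploring. The *Brownian restless bandit* (Slivkins and Upfal, 2008) is a basic model of this situation. Each of $k$ arms has a mean that performs a reflected random walk of volatility $\sigma$, whether or not the arm is played. Performance is measured by the *steady-state regret*, the long-run loss per round relative to an oracle that always plays the currently best arm.

We study the *state-informed* problem, in which a play reveals the current mean of the chosen arm. All regret then comes from information growing stale. Slivkins and Upfal (2008) proved bounds $\Omega(k\sigma^2)$ and $\tilde O(k\sigma^2)$ when $k$ is at most a small power of $1/\sigma$. These bounds leave two questions open. The first is whether the logarithmic factors are necessary. The second is what happens with many arms, where the regret cannot keep growing linearly in $k$.

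Confidence bounds are difficult to tune here. The horizon is infinite, so a union bound over rounds is unavailable. Moreover, the right confidence level for an arm depends on how far it trails the best arm, and there are logarithmically many relevant scales.

For static Bayesian optimization, Takeno et al. (2023) avoided the union bound over rounds by evaluating a confidence bound at a *uniformly random* failure probability. The resulting random bound stochastically dominates the unknown value. We use this device arm by arm. It ensures that the chance that a neglected arm has overtaken the others is at most the chance that it is played. The cost of missed opportunities can therefore be charged to actual plays. The exploration rate that results is optimal at every scale, including the constant.

| Number of arms | Slivkins and Upfal (2008) | This paper, up to a factor $1+o(1)$ |
|---|---|---|
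| $k$ fixed | $\Omega(k\sigma^2)$ and $\tilde O(k\sigma^2)$ | $2k\sigma^2\Lambda^2$ |
| $k=\sigma^{-\gamma}$, $0<\gamma<1$ | the same, for small $\gamma$ | $2(1-\gamma^2)k\sigma^2\Lambda^2$ |
| $k\ge k_*$ | not determined | $2/k_*-1/k$ |

*Table 1: Optimal steady-state regret as $\sigma\to0$. Here $\Lambda=\log(1/\sigma)$ and $k_*=\lfloor(\sigma\sqrt{2\Lambda\log\Lambda})^{-1}\rfloor$.*

This paper makes three contributions, summarized in Table 1.

- We give a randomized index policy and bound its regret with an explicit leading constant for every $k$ (Theorem 4.1).
- For $k\le\sigma^{-\gamma}$ with $\gamma<1$, we prove a matching lower bound (Theorem 4.2). It improves the known lower bound by a factor of order $\log^2(1/\sigma)$.
- We prove a matching lower bound for all larger $k$ (Theorem 4.3). It locates the number of arms beyond which further arms are asymptotically useless to the learner.

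### 1.1 Related Work

Restless bandits originate with Whittle (1988), and the closest work to ours is that of Slivkins and Upfal (2008). They also treat other increment laws, unequal volatilities, and a *state-oblivious* version with noisy feedback. We consider their basic Gaussian model with equal volatilities.

Related models use autoregressive arms. Kuhn et al. (2014) study index policies for them. Chen et al. (2023) prove bounds $\Omega(k\alpha^2\sigma^2)$ and $\tilde O(k^3\alpha^2\sigma^2)$ for an autoregression coefficient $\alpha$ near one. Min and Russo (2023) give information-theoretic bounds for general drifting environments. Bogunovic et al. (2016) study drifting Gaussian processes under noise, and Mandl and Kekkonen (2026) sharpen their bounds using a constant exploration parameter. To our knowledge, none of these works determines the order of the regret in the present problem.

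Random confidence parameters were used by Berk et al. (2020) and Vaswani et al. (2020). The exponential law with rate $1/2$, and its derivation by inverse transform, are due to Takeno et al. (2023). They share one draw among all arms and shift it to pay for a union bound. We draw independently for each arm and impose a cap. This brings the policy close to Thompson sampling, and our charging argument is related to those of Agrawal and Goyal (2013) and Russo and Van Roy (2014).

A squared logarithm also appears in the Bayes risk of static bandits (Lai, 1987), again from integrating over the gap. Our iterated logarithm comes from the maximum of normalized Brownian increments (Darling and Erdős, 1956). The per-arm potential in our many-armed lower bound is in the spirit of the dual arguments of Whittle (1988) and Guha et al. (2010).

## 2 Background

### 2.1 Brownian Restless Bandits

We work with losses, which is equivalent to working with rewards by symmetry. Let $\langle u\rangle\in[0,1]$ be the distance from $u$ to $2\mathbb Z$. The loss of arm $i$ at time $t$ is
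$$x_i(t)=\langle Z_i+\sigma B_i(t)\rangle .$$
The $Z_i$ are uniform on $[0,2]$, the $B_i$ are two-sided standard Brownian motions, and all are independent. At integer times, $x_i$ is a stationary Gaussian random walk reflected at $0$ and $1$.

In round $t=1,2,\dots$, a policy $\pi$ chooses an arm $a_t$ and observes $x_{a_t}(t)$. It may randomize, and it knows $k$ and $\sigma$. Define
$$R(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\Big[x_{a_t}(t)-\min_{i\le k}x_i(t)\Big],\qquad R^*(k,\sigma)=\inf_\pi R(\pi).$$
Our lower bounds also hold with $\liminf$ in place of $\limsup$.

In round $t$, the *age* $\tau_i\ge1$ of arm $i$ is the time since its last play. We write $y_i=x_i(t-\tau_i)$ for its last observed loss and put $s_i=\sigma\sqrt{\tau_i}$. The argument $t$ is dropped when it is clear.

### 2.2 Preliminaries for Regret Analysis

Throughout, $\sigma$ is small and
$$\Lambda=\log\frac1\sigma,\qquad k_*=\Big\lfloor\frac1{\sigma\sqrt{2\Lambda\log\Lambda}}\Big\rfloor,\qquad n=\min\{k,k_*\},\qquad L=\log\frac1{n\sigma}.$$
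Our results are expressed through
$$\Psi=2n\sigma^2(\Lambda^2-\log^2n),\qquad R_0=\Psi+\frac1n-\frac1k .$$
Since $e^{2L}\ge2\Lambda\log\Lambda$, we have $L\to\infty$ uniformly in $k$. Since $\Lambda=L+\log n$,
$$2n\sigma^2\Lambda L\le\Psi\le4n\sigma^2\Lambda L\le\frac{1+o(1)}n,\qquad\text{and}\qquad \Psi=\frac{1+o(1)}n\ \text{ if } n=k_*. \tag{1}$$
Direct integration gives
$$\Psi=n\sigma^2\int_\sigma^1\frac{\beta(r)}r\,dr,\qquad\text{where }\ \beta(r)=4\log\frac{\min\{r,1/n\}}\sigma. \tag{2}$$

The letters $c,C$ denote positive absolute constants. Terms $o(\cdot)$ refer to $\sigma\to0$ and are uniform in $k$. We write $\overline{\mathbb E}$ and $\overline{\Pr}$ for expectation and probability averaged over $t\le T$. In relations involving these averages, we omit terms that vanish as $T\to\infty$ with $k$ and $\sigma$ fixed.

We use three properties of the model.

**(P1)** For fixed $t$, $x_i(t)$ is uniform on $[0,1]$ and independent of $B_i$ and of the other arms. Also, $|x_i(t)-x_i(t')|\le\sigma|B_i(t)-B_i(t')|$.

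**(P2)** Condition on the observations before round $t$, the policy's random draws, and the paths of all arms other than $i$. The increments of $B_i$ after time $t-\tau_i$ are then still Brownian, because none of these data depends on them. In particular, $x_i$ has evolved as a reflected Brownian motion started at $y_i$. Moreover, $|x_i(t)-y_i|\le s_i|\xi_i|$ for a conditionally standard normal $\xi_i$.

**(P3)** Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density and put $s=\sigma\sqrt u$. The transition density over time $u$ is
$$f_u(y,v)=\sum_{j\in\mathbb Z}\big[\varphi_s(y-v+2j)+\varphi_s(y+v+2j)\big]\le \frac{C}{\min\{s,1\}}.$$
By the Itô–Tanaka formula (Revuz and Yor, 1999, Chapter VI), $x_i-K_i^0+K_i^1$ is a martingale, where $K_i^e$ is the nondecreasing reflection term at $e\in\{0,1\}$. For a start at $y$,
$$\mathbb E K^e(\tau)=\frac{\sigma^2}2\int_0^\tau f_u(y,e)\,du.$$
In stationarity, $\mathbb EK_i^0$ therefore grows at rate $\sigma^2/2$.

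## 3 Algorithm

For any $\delta\in(0,1)$, (P2) gives $x_i\ge y_i-s_i\sqrt{2\log(1/\delta)}$ with conditional probability at least $1-\delta$. Following Takeno et al. (2023), we replace $\delta$ by a uniform variable, but we do not let it fall below $(n\sigma)^2$. We call the resulting policy the *randomized lower confidence bound* (RLCB) policy.

> **Algorithm 1 (RLCB).** Keep arms $1,\dots,n$ and play each once. In every later round $t$:
>
> 1. For each $i\le n$, draw an independent uniform $U_{t,i}\in(0,1)$ and set $\zeta_{t,i}=\min\{2\log(1/U_{t,i}),\,4L\}$.
> 2. Compute the index $I_i=y_i-s_i\sqrt{\zeta_{t,i}}$.
> 3. Play an arm with the smallest index.

With $z_*=2\sqrt L$, the confidence parameter satisfies
$$\Pr\big(\sqrt{\zeta_{t,i}}>z\big)=e^{-z^2/2}\qquad\text{for }0\le z<z_*. \tag{3}$$
Its law depends neither on the round nor on the state of the arm.

## 4 Regret Analysis

We first bound the regret of RLCB and then show that no policy does better.

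### 4.1 Regret Bound for RLCB

In this subsection, minima range over the $n$ retained arms. Write $m=\min_ix_i$ and $m_{-j}=\min_{i\ne j}x_i$. The following key lemma bounds the amount by which an arm beats all competing indices in terms of the probability that it is played.

**Lemma 4.1.** *Fix $t>n$ and an arm $j$. Let $\mathcal G$ be generated by the observations and draws before round $t$, the paths of the other arms, and $(\zeta_{t,i})_{i\ne j}$. Put*
$$g=\min_{i\ne j}I_i,\qquad z_j=\frac{y_j-g}{s_j},\qquad D_j=\frac{(g-x_j)_+}{s_j}.$$
*On the event $\{0\le z_j<z_*\}$,*
$$\mathbb E\big[D_j(1+z_j^2+D_j^2)\mid\mathcal G\big]\le4\Pr(a_t=j\mid\mathcal G).$$

*Proof.* The variable $z=z_j$ is $\mathcal G$-measurable, and $D_j\le(|\xi_j|-z)_+$ by (P2). The left side is therefore at most
$$e^{-z^2/2}\int_0^\infty v(1+z^2+v^2)\,e^{-zv-v^2/2}\,dv\le(1+1+2)\,e^{-z^2/2}.$$
Arm $j$ is played whenever $\sqrt{\zeta_{t,j}}>z$. By (3), this has conditional probability $e^{-z^2/2}$. ∎

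Lemma 4.1 lets us charge missed opportunities to plays. The next lemma shows that the total charge is small. Define
$$u_i=\frac{|y_i-m_{-i}|}{s_i},\qquad Q_t=\frac{s_{a_t}}{1+u_{a_t}^2},$$
with $Q_t=0$ for $t\le n$.

**Lemma 4.2.** $\overline{\mathbb E}\,Q_t\le Cn\sigma^2\Lambda$.

It remains to account for deviations beyond the cap. Call arm $j$ *erratic* at time $t$ if $|B_j(t)-B_j(t-\tau)|>z_*\sqrt\tau$ for some $\tau\in[1,\sigma^{-2}]$. Let $m'$ be the smallest loss of a non-erratic arm, with $m'=1$ if there is none.

**Lemma 4.3.** $\mathbb E[m'-m]\le Cn\sigma^2\Lambda\sqrt L$.

Both lemmas are proved in Appendix D. By (1), both bounds are $o(\Psi)$.

**Theorem 4.1 (Upper bound).** *For all sufficiently small $\sigma$ and all $k\ge2$,*
$$R(\mathrm{RLCB})\le(1+CL^{-1/4})\,\Psi+\frac1n-\frac1k .$$

The proof is in Appendix A. Informally, an arm that trails by $r$ is revisited about once every $r^2/(\sigma^2\beta(r))$ rounds, at cost $r$ each time. Integrating over $r$ gives (2). The function $\beta$ does not appear in the algorithm. It arises because an arm that waits longer sees more draws of $\zeta$, and hence larger ones.

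### 4.2 Regret Lower Bounds for All Policies

Fix $\varepsilon\in(0,1/100]$. The next two theorems hold for all $\sigma$ below a threshold that depends only on $\varepsilon$.

**Theorem 4.2 (Few arms).** *If $2\le k\le\sigma^{\varepsilon-1}$, then $R^*(k,\sigma)\ge(1-C\varepsilon)R_0$.*

Appendix B proves this by showing that a policy which waits slightly longer than RLCB misses too many changes of the best arm. That argument fails for large $k$, where ignoring some arms is a good strategy.

**Theorem 4.3 (Many arms).** *If $k>\sigma^{\varepsilon-1}$, then $R^*(k,\sigma)\ge(1-C\varepsilon)R_0$.*

The proof, in Appendix C, assigns to every policy an effective number $\rho\le k$ of tracked arms. The best tracked arm has loss at least about $1/\rho$. A potential function shows that tracking costs about $4\sigma^2\Lambda L$ per arm and round, however arms are dropped or replaced. The two costs balance at $\rho=k_*$.

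Letting $\varepsilon\to0$ and combining the three theorems settles the problem.

**Corollary 4.1 (Optimal steady-state regret).** *As $\sigma\to0$, uniformly over $k\ge2$,*
$$R^*(k,\sigma)=(1+o(1))\times\begin{cases}2k\sigma^2\big(\log^2(1/\sigma)-\log^2k\big),&k\le k_*,\\[2pt] \sigma\sqrt{8\log(1/\sigma)\log\log(1/\sigma)}-1/k,&k\ge k_*,\end{cases}$$
*and $R(\mathrm{RLCB})=(1+o(1))R^*(k,\sigma)$.*

## 5 Conclusion

We found the optimal steady-state regret of state-informed Brownian bandits, with its leading constant, for every number of arms. An index with capped exponential confidence parameters attains it. The randomization enters through Lemma 4.1, which makes missed opportunities a lower-order cost without any control of how long an arm waits. We do not claim that randomization is necessary.

The result is asymptotic, and for many arms its error term decays very slowly. Finding the second-order term is one direction for further work. Others are unequal volatilities and non-Gaussian increments.

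## Appendix A: Proof of Theorem 4.1

Discarding arms costs $\frac1{n+1}-\frac1{k+1}\le\frac1n-\frac1k$ per round. It remains to bound the average of $r=x_a-m$, where $a=a_t$.

Let $d_i=x_i-m_{-i}$. By (P1), $d_i$ has density at most one. Since $r=d_a$ whenever $r>0$, rounds with $r\le\sigma$ contribute at most $n\sigma^2$.

Now let $r>\sigma$, and put $\varepsilon=L^{-1/4}$. We have
$$r=(m'-m)+(I_a-m')+(x_a-y_a)+s_a\sqrt{\zeta_{t,a}} .$$
Hence at least one of the following five cases occurs.

**(a) $m'-m\ge\varepsilon r$.** By Lemma 4.3, this case contributes at most $C\varepsilon^{-1}n\sigma^2\Lambda\sqrt L$.

**(b) Case (a) fails and $I_a-m'\ge\varepsilon r$.** Since $I_a\le1$, we have $m'=x_j$ for some non-erratic arm $j$. Moreover $j\ne a$, because otherwise $r=m'-m$ and (a) would hold. In the notation of Lemma 4.1, $g=I_a$ and $r\le s_jD_j/\varepsilon$.

We have
$$y_j\ge I_j\ge g>x_j\ge y_j-z_*s_j.$$
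The last inequality holds because $j$ is not erratic, or trivially if $s_j>1$. Thus $0\le z_j<z_*$.

Both $x_j$ and $m_{-j}$ lie in $[m,m+r]$. Therefore $u_j\le z_j+D_j+r/s_j\le z_j+2D_j/\varepsilon$, and so
$$r\le8\varepsilon^{-3}\,\frac{s_j}{1+u_j^2}\,D_j(1+z_j^2+D_j^2)\,\mathbf 1\{0\le z_j<z_*\}.$$
Sum the right side over all $j$. The variables $s_j,u_j,z_j$ are measurable with respect to the $\sigma$-field of Lemma 4.1. That lemma bounds the contribution by $32\varepsilon^{-3}\,\overline{\mathbb E}Q_t$, which is at most $C\varepsilon^{-3}n\sigma^2\Lambda$ by Lemma 4.2.

**(c) $|x_a-y_a|\ge\varepsilon r$.** Here $r\le s_a|\xi_a|/\varepsilon$ and $u_a\le2|\xi_a|/\varepsilon$. Hence
$$r\le\varepsilon^{-1}|\xi_a|\,(1+4\xi_a^2/\varepsilon^2)\,Q_t.$$
By (P2) and Lemma 4.2, the contribution is at most $C\varepsilon^{-3}n\sigma^2\Lambda$.

**(d) $\zeta_{t,a}>\beta(r)$.** The cap forces $r<1/n$. Each $\zeta_{t,i}$ is independent of $d_i$, so the contribution is at most
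$$n\int_\sigma^{1/n}re^{-\beta(r)/2}\,dr=n\sigma^2L.$$

**(e) $s_a\sqrt{\beta(r)}\ge(1-3\varepsilon)r$.** Cover $(\sigma,1]$ by the $O(\Lambda/\varepsilon)$ bins $(\Delta,(1+\varepsilon)\Delta]$ with $\Delta=\sigma(1+\varepsilon)^j<1$. Fix a bin and put $\beta_+=\beta((1+\varepsilon)\Delta)$. A play of this type with $r$ in the bin has age at least
$$W=\big\lceil(1-3\varepsilon)^2\Delta^2/(\sigma^2\beta_+)\big\rceil.$$

A block of $W$ rounds thus contains at most one such play of arm $i$, and it contains one only if $d_i$ visits the bin. By Lemma D.1, this has probability at most $\varepsilon\Delta+12\sigma\sqrt W$. The contribution of the bin per round is at most
$$n(1+\varepsilon)\Delta\,\frac{\varepsilon\Delta+12\sigma\sqrt W}{W}\le n\sigma^2\big[(1+C\varepsilon)\varepsilon\beta_++C\sqrt L\big].$$
The function $\beta$ varies by at most $4\varepsilon$ on each bin. Summing over the bins and using (2) gives $(1+C\varepsilon)\Psi+C\varepsilon^{-1}n\sigma^2\Lambda\sqrt L$.

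Finally, $\Psi\ge2n\sigma^2\Lambda L$ and $\varepsilon=L^{-1/4}$. All terms other than $\Psi$ therefore total at most $CL^{-1/4}\Psi$. ∎

## Appendix B: Proof of Theorem 4.2

Here $n=k$, $R_0=\Psi$ and $L\ge\varepsilon\Lambda$. Fix a policy and a large $T$, and let $r_t$ be the regret in round $t$. We may assume $\overline{\mathbb E}r_t\le\Psi$.

Consider the scales $\Delta=\sigma^{1-\varepsilon}(1+\varepsilon)^j\le\varepsilon$, $j\ge0$. For each scale, put
$$h=\min\{\Delta,1/k\},\qquad\beta=\beta(\Delta),\qquad W=\Big\lceil\frac{(1+4\varepsilon)^2\Delta^2}{\sigma^2\beta}\Big\rceil,\qquad w=\sigma\sqrt W.$$
Then $\beta\ge4\varepsilon\Lambda$, $e^{-\beta/2}=\sigma^2/h^2$, $W\to\infty$ and $w=o(\Delta)$.

**Step 1: trailing arms must be revisited.** Fix a scale, an arm $i$ and a time $t$. Take $\omega_i$ and $\bar\omega_i$ from Lemma D.1 for the interval $[t,t+W]$. With $d_i=x_i-m_{-i}$, define
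$$A_i=\big\{d_i(t)\in[\Delta,(1+\varepsilon)\Delta),\ \ \bar\omega_i\le\varepsilon\Delta,\ \ m_{-i}(t+W)\ge\varepsilon h\big\}.$$
The last two conditions and the condition $m_{-i}(t)\le1-2\Delta$ involve only the other arms. They fail with probabilities at most $o(1)$, $\varepsilon$ and $2\varepsilon$, respectively. When all three hold, the first condition has conditional probability $\varepsilon\Delta$. Hence $\Pr(A_i)\ge(1-4\varepsilon)\varepsilon\Delta$.

Let $N_i$ be the event that arm $i$ is not played in rounds $t+1,\dots,t+W$. The event $A_i\cap N_i$ is determined by arm $i$ up to time $t$, the other arms, and the policy's draws. Given these, $x_i(t+W)$ has density at least $\varphi_w(x_i(t)-v)$ at each $v\in[0,1]$.

On $A_i$, every $v\in[m_{-i}(t+W)-\varepsilon h,\,m_{-i}(t+W)]$ satisfies
$$\frac{(x_i(t)-v)^2}{2w^2}\le\frac{(1+3\varepsilon)^2\Delta^2}{2w^2}\le(1-\varepsilon)\frac\beta2.$$
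On $A_i\cap N_i$, the conditional mean of $(m_{-i}-x_i)_+$ at time $t+W$ is therefore at least
$$c\,\varepsilon^2h^2w^{-1}e^{-(1-\varepsilon)\beta/2}\ge c\,\varepsilon^2\sigma^{2-2\varepsilon^2}/\Delta .$$

In every round, $r\ge\sum_i\mathbf 1\{a\ne i\}(m_{-i}-x_i)_+$, since only the best arm contributes to the sum. Using $\Psi\le2k\sigma^2\Lambda^2$, we obtain
$$\sum_i\overline{\Pr}(A_i\cap N_i)\le C\varepsilon^{-2}\sigma^{2\varepsilon^2}\Lambda^2\,k\Delta=o(k\Delta).$$
Lemma D.1 also gives $\Pr(A_i\cap\{\omega_i>\varepsilon\Delta\})\le2w=o(\Delta)$. Consequently, the events $A_i'=A_i\cap N_i^c\cap\{\omega_i\le\varepsilon\Delta\}$ satisfy
$$\sum_i\overline{\Pr}(A_i')\ge(1-5\varepsilon)\,k\varepsilon\Delta. \tag{4}$$

**Step 2: the cost of revisiting.** Whenever $A_i'$ occurs, charge $\Delta/W$ to the first play of arm $i$ after time $t$. Each pair $(t,i)$ makes at most one charge, because the bins are disjoint. The charged play occurs within $W$ rounds and has regret in $[(1-2\varepsilon)\Delta,(1+3\varepsilon)\Delta]$.

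A play with regret $r$ is thus charged only by scales $\Delta=(1+O(\varepsilon))r$. Their values of $W$ agree within a factor $1+O(\varepsilon)$. The total charge to that play is at most
$$(\max W)\cdot\max(\Delta/W)\le(1+C\varepsilon)r.$$
By (4),
$$\overline{\mathbb E}r_t\ge(1-C\varepsilon)\sum_\Delta\frac{k\varepsilon\Delta^2}W\ge(1-C\varepsilon)\,k\sigma^2\int_{\sigma^{1-\varepsilon}}^{\varepsilon}\frac{\beta(r)}r\,dr.$$
The omitted parts of the integral in (2) total at most $2\varepsilon^2\Lambda^2+4L\log(1/\varepsilon)\le3\varepsilon\Lambda L$. The whole integral is at least $2\Lambda L$. This proves the theorem. ∎

## Appendix C: Proof of Theorem 4.3

Put $\eta=\sigma^\varepsilon$, so that $n\sigma\ge\eta$. Define
$$v_0=\sigma\eta^{-2},\qquad W=\lceil\eta^{-12}\rceil,\qquad W_1=\lceil\eta^{-32}\rceil,\qquad\mu=4\sigma^2\Lambda L.$$
By (1), $\sigma\eta=o(R_0)$, so additive errors of order $\sigma\eta$ are negligible.

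Fix a policy and a large $T$. We reveal $x(0)$ and count time $0$ as a play of every arm. We also overwrite the last $k$ rounds so that each arm is played once. This changes averages by $O(1/T)$. We may assume that the average regret is at most $R_0$, so that
$$\overline{\mathbb E}x_{a_t}(t)\le\Psi+1/n\le3\sigma/\eta. \tag{5}$$

Let $S_t$ be the set of arms played in rounds $t-W-W_1+1,\dots,t-W$. The effective number of tracked arms is
$$\rho=\frac2{\sigma^2}\,\overline{\mathbb E}\sum_{i\in S_t}\big(K_i^0(t)-K_i^0(t-1)\big).$$
By (P3), $0\le\rho\le k$. We split the loss as $x=\min\{x,v_0\}+(x-v_0)_+$ and bound each part in terms of $\rho$.

### C.1 The Loss of the Best Tracked Arm

**Lemma C.1.** *With $F(\rho)=\int_0^{v_0}e^{-\rho v}\,dv$,*
$$\overline{\mathbb E}\min\{x_{a_t}(t),v_0\}\ge F(\rho)-C\sigma\eta.$$

*Proof.* By (P2) and Lemma D.2(i), a play of age greater than $W_1$ has conditional expected loss at least $c\sigma\eta^{-16}$. By (5), such plays have frequency at most $C\eta^{15}$. If $a_t\notin S_t$, one of them occurs in $(t-W,t]$. Hence
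$$\overline{\Pr}(a_t\notin S_t)\le C\eta^3. \tag{6}$$

Fix $v\le v_0$, and let $q(y)=\int_0^vf_W(y,v')\,dv'$. With $w=\sigma\sqrt W$, we have $v_0/w\le\eta^4$, so $q(y)\le C\eta^4$. We claim that
$$q(y)\le(1+\eta^3)\,v\int_{W-1}^Wf_u(y,0)\,du+\sigma^{10}. \tag{7}$$
The terms with $j\ne0$ in the series for $f_W$ contribute less than any power of $\sigma$. So do the terms with $j=0$ when $y>\Lambda w$. When $y\le\Lambda w$, $v'\le v_0$ and $u\in[W-1,W]$,
$$\Big|\log\frac{\varphi_w(y\pm v')}{\varphi_{\sigma\sqrt u}(y)}\Big|\le C\big(\Lambda\eta^4+\Lambda^2/W\big)=o(\eta^3).$$
Together with $f_u(y,0)\ge2\varphi_{\sigma\sqrt u}(y)$, this proves (7).

Condition on all paths and draws up to time $t-W$. The set $S_t$ is then fixed, and the arms evolve independently. The probability that $x_i(t)>v$ for every $i\in S_t$ is
$$\prod_{i\in S_t}\big(1-q(x_i(t-W))\big)\ge\exp\Big(-(1+C\eta^4)\sum_{i\in S_t}q(x_i(t-W))\Big).$$
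Now apply Jensen's inequality, (7), (P3) and $|S_t|\le W_1\le1/\sigma$. The averaged probability is at least
$$\exp\big(-(1+C\eta^3)\rho v-2\sigma^9\big)\ge e^{-\rho v}-C\eta^3.$$
With (6), this gives $\overline{\Pr}(x_{a_t}(t)>v)\ge e^{-\rho v}-C\eta^3$. Integrating over $v\in[0,v_0]$ completes the proof. ∎

### C.2 The Cost of Tracking

Let $c_1$ be the constant in Lemma D.2(i). Put
$$z_0^2=4(1-\varepsilon)L,\qquad\theta_1=2z_0^2,\qquad\theta_2=c_1/4,\qquad b_0=\sigma\eta^{-21}.$$
Define the concave nondecreasing potential $V=V_1+V_2$ by
$$V_1(x)=\theta_1\int_{b_0}^{\eta^2}\min\{x,b\}\frac{db}b,\qquad V_2(x)=\theta_2\int_{\eta^2}^{1/2}\min\{x,b\}\frac{db}b.$$
It is linear on $[0,b_0]$ and constant on $[1/2,1]$, and
$$8(1-24\varepsilon)\Lambda L\le V'(0)\le C\Lambda^2. \tag{8}$$

Let $\lambda=e^{(2-\varepsilon)L}$ if $k<k_*$, and $\lambda=0$ otherwise. Then $\lambda\le\eta^{-2}$, and
$$V'(p)+\lambda\ge e^{(2-\varepsilon)L}\qquad\text{for }p\le\eta. \tag{9}$$
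Indeed, if $k\ge k_*$, the right side is $o(\Lambda)$, whereas $V'(p)\ge\theta_2\varepsilon\Lambda/2$.

**Lemma C.2.** *Run an arm from $y$ for time $\tau\ge1$, and let $x$ be its final loss. Put $K_{\rm new}=\mathbb EK^0(\min\{\tau,2W_1\})$ and $K_{\rm old}=\mathbb EK^0(\tau)-K_{\rm new}$. Then*
$$V(y)-\mathbb EV(x)+V'(0)K_{\rm new}-\lambda K_{\rm old}\le(1+\varepsilon)\,\mathbb E(x-v_0)_++\sigma^{10}.$$

*Proof.* Let $s=\sigma\sqrt\tau$ and $p=\max\{y,s\}$. By (P3),
$$K_{\rm new}+K_{\rm old}=\mathbb Ex-y+\mathbb EK^1(\tau).$$

First suppose that $p\le\eta b_0$. Since $V$ is linear on $[0,b_0]$, the left side of the claim is at most $V'(0)\big[\Pr(x>b_0)+\mathbb EK^1(\tau)\big]$. By the Gaussian tail bound and (P3), this is at most $\sigma^{10}$.

From now on, let $p>\eta b_0=\sigma\eta^{-20}$. By (P3), $K_{\rm new}\le C\sigma\eta^{-16}$. By Lemma D.2(i), both $v_0$ and $(V'(0)+\lambda)K_{\rm new}$ are then $o(\mathbb Ex)$. It therefore suffices to prove
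$$V(y)-\mathbb EV(x)-\lambda(\mathbb Ex-y)_+\le(1+o(1))\,\mathbb Ex. \tag{10}$$

If $p\le1$, compare $V$ with its tangent at $p$. Concavity and the bound $-V''(b)\le\theta_1/b$ give
$$V(y)-\mathbb EV(x)\le-V'(p)(\mathbb Ex-y)+\theta_1\mathbb EH,\qquad H=x\log\frac xp-x+p. \tag{11}$$
The first term on the right is nonpositive. This follows from Lemma D.2(ii) if $p\le1/2$, and from $V'(p)=0$ otherwise. We also have the elementary bounds
$$H\le\frac{(x-p)^2}p\qquad\text{and}\qquad H\le\frac{(x-p)^2}{2p}+\frac{|x-p|^3}{2p^2}.$$
Since $\mathbb E(x-p)^2\le4s^2$, the first gives $\mathbb EH\le4s$. Three cases now cover all possibilities.

*Case 1: $y\ge z_0s$.* Then $p=y$, and the second bound on $H$ gives $\theta_1\mathbb EH\le y(1+2/z_0)$. Also $\mathbb Ex\ge y-s\ge y(1-1/z_0)$. Since $z_0\to\infty$, (10) follows.

*Case 2: $y<z_0s$ and $p\le\eta$.* By (9) and Lemma D.2(iii),
$$(V'(p)+\lambda)(\mathbb Ex-y)\ge c\,s\,e^{(2-\varepsilon)L-(z_0+2)^2/2}\ge c\,s\,e^{\varepsilon L-C\sqrt L}\ge4\theta_1s.$$
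By (11), the left side of (10) is nonpositive.

*Case 3: $p>\eta$.* We have $0\le V_1\le\theta_1\eta^2=o(\mathbb Ex)$. If $p\le1$, inequality (11) applied to $V_2$, with $\theta_2$ in place of $\theta_1$, gives $V_2(y)-\mathbb EV_2(x)\le4\theta_2p$. If $p>1$, use $0\le V_2\le\theta_2$. In both cases,
$$V_2(y)-\mathbb EV_2(x)\le c_1\min\{p,1\}\le\mathbb Ex,$$
which proves (10). ∎

By (P2), Lemma C.2 applies conditionally to the interval that ends at each play. Sum it over all plays and take expectations. The potential terms telescope for each arm.

If $i\in S_t$, the interval $[t-1,t]$ lies within time $2W_1$ of the preceding play of $i$. The terms $K_{\rm new}$ therefore total at least $\sigma^2\rho/2$ per round. All reflection at $0$ totals $\sigma^2k/2$ per round, so the terms $K_{\rm old}$ total at most $\sigma^2(k-\rho)/2$. With (8), we obtain
$$\overline{\mathbb E}(x_{a_t}(t)-v_0)_+\ge(1-25\varepsilon)\mu\rho-\frac{\sigma^2\lambda}2(k-\rho)-\sigma^{10}. \tag{12}$$

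### C.3 Combining the Two Costs

Convexity gives $F(\rho)\ge F(n)+(n-\rho)F_1$, where $F_1=-F'(n)$. Since $nv_0\ge1/\eta$, we have
$$F(n)\ge\frac1n-\sigma\eta,\qquad F_1=\frac{1-o(1)}{n^2}.$$

Suppose first that $k<k_*$, so that $n=k$. Lemma C.1 and (12) give
$$\overline{\mathbb E}x_{a_t}(t)\ge\frac1k+(1-25\varepsilon)\mu k+(k-\rho)\Big[F_1-(1-25\varepsilon)\mu-\frac{\sigma^2\lambda}2\Big]-C\sigma\eta.$$
The bracket is nonnegative, because $\mu k^2\le1+o(1)$ by (1) and $\sigma^2\lambda k^2=e^{-\varepsilon L}=o(1)$. The oracle has mean loss $1/(k+1)$, and $\mu k\ge\Psi=R_0$. The regret is therefore at least $(1-26\varepsilon)R_0$.

Suppose now that $k\ge k_*$. Then $\lambda=0$ and $\mu=(1+o(1))F_1$. Lemma C.1 and (12) give
$$\overline{\mathbb E}x_{a_t}(t)\ge(1-26\varepsilon)\big(F(\rho)+\rho F_1\big)-C\sigma\eta\ge(1-27\varepsilon)\frac2n.$$
Since $2/n-1/k\ge1/n$, the regret is at least $(1-54\varepsilon)(2/n-1/k)$. By (1), $R_0=(1+o(1))(2/n-1/k)$. ∎

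## Appendix D: Auxiliary Lemmas

**Lemma D.1.** *Consider $n\ge2$ arms and an interval $J=[t_0,t_0+W]$. Let*
$$\omega_i=\sigma\sup_{t\in J}|B_i(t)-B_i(t_0)|,\qquad\bar\omega_i=\sup_{t\in J}|m_{-i}(t)-m_{-i}(t_0)|.$$
*Then $\mathbb E\omega_i\le2\sigma\sqrt W$ and $\mathbb E\bar\omega_i\le4\sigma\sqrt W$. The uniform variable $x_i(t_0)$ is independent of $(\omega_i,m_{-i}(\cdot))$. For $t',t''\in J$, the difference $x_i(t')-m_{-i}(t'')$ is within $\omega_i+\bar\omega_i$ of $x_i(t_0)-m_{-i}(t_0)$.*

*Proof.* The first bound is Doob's inequality, and the last two statements follow from (P1).

The largest increase of $m_{-i}$ from its value at $t_0$ is at most $\omega_j$, where $j$ attains that minimum at $t_0$. This index is independent of the Brownian motions, so the mean increase is at most $\mathbb E\omega_1$. The largest decrease has mean
$$\int_0^1\Pr\Big(\inf_Jm_{-i}\le v<m_{-i}(t_0)\Big)dv\le\int_0^1\sum_{j\ne i}\Pr\big(v<x_j(t_0)\le v+\omega_j\big)(1-v)^{n-2}\,dv\le\mathbb E\omega_1.$$
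Adding the two bounds completes the proof. ∎

**Proof of Lemma 4.2.** A play with $s_i>1$ has $Q_t\le s_i^2=\sigma^2\tau_i$. The ages of the plays of one arm sum to at most $T$, so these plays contribute at most $n\sigma^2$ per round.

Group the remaining plays by age $\tau_i\in[W,2W)$, where $W\le\sigma^{-2}$ is a power of two. There are $O(\Lambda)$ groups. A block of $W$ rounds contains at most one play of arm $i$ from a given group.

Apply Lemma D.1 to the block extended backward by $2W$. Put $w=\sigma\sqrt W$, $\Omega=\omega_i+\bar\omega_i$ and $d=x_i(t_0)-m_{-i}(t_0)$. The play satisfies
$$Q_t\le\frac{2w}{1+\big((|d|-\Omega)_+/(2w)\big)^2}.$$
Given $\Omega$, the variable $d$ has density at most one. The right side therefore has mean at most $2w(2\mathbb E\Omega+2\pi w)\le C\sigma^2W$. Each arm and group thus contributes at most $C\sigma^2$ per round. ∎

**Proof of Lemma 4.3.** Let $\kappa$ be the probability that an arm is erratic. Cover $[1,\sigma^{-2}]$ by $O(\Lambda z_*^2)$ intervals of the form $[b,(1+z_*^{-2})b]$. By the reflection principle, a violation on one interval has probability at most
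$$4\Pr\Big(\xi>z_*\big/\sqrt{1+z_*^{-2}}\Big)\le Cz_*^{-1}e^{-z_*^2/2},$$
where $\xi$ is standard normal. Hence
$$\kappa\le C\Lambda\sqrt L\,e^{-2L}=Cn^2\sigma^2\Lambda\sqrt L.$$
Since $e^{2L}\ge2\Lambda\log\Lambda$, we also have $\kappa\le C/\sqrt{\log\Lambda}\le1/2$.

By (P1), the arms are erratic independently of each other and of $x(t)$. Therefore
$$\mathbb Em'=\int_0^1\big(1-(1-\kappa)v\big)^n\,dv\le\frac1{(1-\kappa)(n+1)}.$$
Subtracting $\mathbb Em=1/(n+1)$ leaves at most $2\kappa/n$. ∎

**Lemma D.2.** *Let $x=\langle y+s\xi\rangle$, where $y\in[0,1]$, $s>0$ and $\xi$ is standard normal. Put $p=\max\{y,s\}$.*

*(i) $\mathbb Ex\ge c_1\min\{p,1\}$ for an absolute constant $c_1>0$.*

*(ii) If $y\le1/2$, then $\mathbb Ex\ge y$.*

*(iii) If $p\le1/4$, then $\mathbb Ex-y\ge c\,s\,e^{-(y/s+2)^2/2}$.*

*Proof.* The density bound in (P3) gives $\mathbb Ex\ge c\min\{s,1\}$. Together with $\mathbb Ex\ge y-s$, this proves (i).

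For $y\le1/2$, the triangle inequality on $\mathbb R/2\mathbb Z$ gives
$$\tfrac12\big(\langle y+b\rangle+\langle y-b\rangle\big)\ge y\qquad\text{for every }b.$$
Taking $b=s|\xi|$ proves (ii).

If $p\le1/4$ and $b\in[y+s,y+2s]$, the left side of this inequality equals $b\ge y+s$. Hence
$$\mathbb Ex-y\ge s\Pr\big(y/s+1\le|\xi|\le y/s+2\big),$$
which proves (iii). ∎
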